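# Exact Baire Class and Turing Degree of the Iterates of a Hybrid Algorithm for Infinitely Many Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Jitpeera, Witthayarat, and Kumam intersects infinitely many half-spaces at every step. We determine how complicated its iterates can be. After $n$ steps, the iterate is a function of Baire class $n$ of the starting point, and for computable data it is computable from the $n$th Turing jump. If the anchor weights satisfy $\liminf_{i}\alpha_{n,i}=0$ for each $n$, both bounds are attained for all $n$ by a single family of mappings, although the iterates converge to a rational point. Such families exist among the firmly nonexpansive mappings of the plane and among the projections onto half-spaces of $\mathbb R^4$. If instead $\inf_i\alpha_{n,i}>0$ for each $n$ and the run avoids the origin, the iterates are continuous in the starting point and one jump suffices. We apply these results to finite sections of the algorithm and to the shrinking projection and CQ methods.

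## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(T)$ is the fixed point set of a mapping $T$. A mapping is *nonexpansive* if it is $1$-Lipschitz. It is *averaged* if it equals $(1-\tau)I+\tau N$ with $N$ nonexpansive and $0<\tau<1$, and *firmly nonexpansive* if one can take $\tau=1/2$.

In 2003, Nakajo and Takahashi [1] introduced the CQ method for one nonexpansive mapping. Martinez-Yanes and Xu [2] added a Halpern term to it in 2006, and Takahashi et al. [3] introduced the shrinking projection method in 2008. In 2009, Kimura and Takahashi [4] used all members of an infinite family at each step. The simplest case of their method is
$$
C_{n+1}=\{z\in C_n:\|T_ix_n-z\|\le\|x_n-z\|\ \ \forall i\ge1\},\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{1.1}
$$

In 2011, Jitpeera et al. [5] combined these devices. Starting from $x_1=x_0\in C$ and $C_1=C$, their algorithm is
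$$
\begin{gathered}
w_n=W_nx_n,\qquad y_{n,i}=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_iw_n,\\
C_{n+1}=\big\{z\in C_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}\big(\|x_0\|^2+2\langle w_n-x_0,z\rangle\big)\ \ \forall i\ge1\big\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{gathered} \tag{1.2}
$$
Here the $T_i:C\to C$ are nonexpansive, and
$$
W_n=\xi_nP_C(I-\lambda_nD)T^{(F_2,\varphi_2)}_{s_n}(I-s_nB)+(1-\xi_n)P_C(I-\mu_nE)T^{(F_1,\varphi_1)}_{r_n}(I-r_nA) \tag{1.3}
$$
is an averaged mapping built from two generalized mixed equilibrium problems and two variational inequalities. They showed that $\{x_n\}$ converges to the common solution nearest to $x_0$. The relevant hypothesis on the weights is that $\lim_n\alpha_{n,i}=0$ for each $i$. Their behavior as $i\to\infty$ is left free.

Each step of (1.2) involves a passage to the limit in $i$. *How many nested limits are needed to obtain the $n$th iterate, and does the answer depend on the weights?*

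One might expect a single limit to suffice, because it suffices for the solution. The solution is a nonexpansive function of $x_0$, and it is the limit of a Halpern iteration [6] for a convex combination of the mappings. The closest earlier results that we know also stay at this level. Neumann [7] proved that finding a fixed point of a nonexpansive self-mapping of the unit ball of $\ell^2$ is Weihrauch equivalent to taking one limit. He proved the same for finding rates of convergence of Mann- and Halpern-type iterations; see also [8]. The iterates in those works are computable. Counting nested limits is the idea behind Hansen's solvability complexity index [9].

In this paper, we show that $x_{n+1}$ can require exactly $n$ limits, even when the solution is a known rational point. The reason is that (1.2) can simulate the iteration of any lower semicontinuous self-mapping of $[0,1]$. We also show that the Halpern term, which is not needed for convergence, can remove this difficulty. Suppose that $w_n\ne0$ for all $n$, as is automatic when $0\notin C$. Three choices of weights, all admissible in [5], then behave as follows.

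| $\alpha_{n,i}$ | $x_{n+1}$ as a function of $x_0$ | Largest Turing degree of $\{x_n\}$ for computable data |
|---|---|---|
| $1/(n+i)$ | Baire class $n$, and in general no less | $\emptyset^{(\omega)}$ (true first-order arithmetic) |
| $1/(n+1)$ | continuous | $\emptyset'$ (the halting problem) |
| $i/(n+i)$ | continuous | computable |

## 2. Preliminaries

We study (1.2) for arbitrary $\alpha_{n,i}\in[0,1]$ and arbitrary nonexpansive $T_i,W_n:C\to C$ such that
$$\Theta:=\bigcap_iF(T_i)\cap\bigcap_nF(W_n)\ne\emptyset.$$
Our examples have $C=H$ and $W_n=I$. This is the case of (1.3) in which all the bifunctions, functions, and operators vanish, and it satisfies the hypotheses that [5] places on these data.

Recall that $x=P_Kx_0$ if and only if $x\in K$ and $\langle x-x_0,z-x\rangle\ge0$ for all $z\in K$. In that case,
$$
\|z-x\|^2\le\|z-x_0\|^2-\|x-x_0\|^2,\qquad z\in K. \tag{2.1}
$$

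Continuous mappings are of *Baire class* $0$. Pointwise limits of sequences of mappings of class $n-1$ are of class $n$.

In statements about computability, $H$ is $\mathbb R^d$ or $\ell^2$, and we use the standard notions of [10, 11]. A point is *computable from* $X\subset\mathbb N$ if a machine with oracle $X$, given $j$, returns a finitely supported rational vector within $2^{-j}$ of it. For a sequence, the machine also receives the index. The point or sequence has *degree* $X$ if, in addition, $X$ can be computed from any such list of approximations. The data of (1.2) are *computable* if $x_0$, $\alpha_{n,i}$, $P_C$, $T_iP_C$, and $W_nP_C$ are computable, uniformly in the indices.

We write $X'$ for the halting problem relative to $X$, and $X^{(n)}$ for the $n$th iterate of this *jump*. The set $X'$ is never computable from $X$. The effective join of the sets $\emptyset^{(n)}$ is denoted by $\emptyset^{(\omega)}$.

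**Lemma 2.1** (Shoenfield's limit lemma; see [10]). *If $\{v_{n,k}\}$ is computable from $X$ and $v_{n,k}\to v_n$ for each $n$, then $\{v_n\}$ is computable from $X'$, uniformly in the given program.*

The next lemma is a form of the classical link between jumps and Baire classes. Put $c(X)=2\sum_{e\in X}3^{-e}$ for $X\subset\mathbb N=\{1,2,\dots\}$. This number has degree $X$. Piecewise affine mappings are understood to be continuous, with finitely many pieces. We call them *rational* if they are described by rational data.

**Lemma 2.2.** *There is a computable sequence of rational piecewise affine functions $\phi_k:[0,1]\to[0,1]$ such that $f=\sup_k\phi_k$ satisfies $f(c(X))=c(X')$ for all $X$. For $n\geq1$, the $n$-fold composition $f^n$ is not of Baire class $n-1$.*

*Proof.* Let $J_k(X)$ be the set of $e\le k$ such that the $e$th machine with oracle $X$ halts on input $e$ within $k$ steps, querying only numbers at most $k$. These sets depend only on $X\cap\{1,\dots,k\}$, and they increase to $X'$. On the interval of the $k$th stage of the Cantor set that contains $c(X)$, put $\phi_k=c(J_k(X))$. Interpolate affinely on the gaps. Then $f(c(X))=c(X')$.

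Suppose that $f^n$ is an $(n-1)$-fold iterated limit of a countable array of continuous functions. Choose $Z\subset\mathbb N$ coding rational polynomials that approximate these functions uniformly, to every accuracy. The array of their values at $c(Z)$ is computable from $Z$. By Lemma 2.1, $f^n(c(Z))=c(Z^{(n)})$ is computable from $Z^{(n-1)}$, which is impossible. □

For $a,x\in C$ and $z\in H$, write $w=W_nx$ and $\alpha=\alpha_{n,i}$, and put
$$
g_{n,i}(a,x;z)=\|\alpha a+(1-\alpha)T_iw-z\|^2-\|x-z\|^2-\alpha\big(\|a\|^2+2\langle w-a,z\rangle\big).
$$
Thus $C_{n+1}=\{z\in C:g_{m,i}(x_0,x_m;z)\le0\text{ for all }m\le n,\ i\ge1\}$. Each $g_{n,i}$ is affine in $z$. On bounded sets it is Lipschitz in $(a,x,z)$, with a constant independent of $n$ and $i$. Expanding the first square gives
$$
\begin{aligned}
g_{n,i}(a,x;z)={}&\|w-z\|^2-\|x-z\|^2+(1-\alpha)\big(\|T_iw-z\|^2-\|w-z\|^2\big)\\
&-\alpha(1-\alpha)\|a-T_iw\|^2-\alpha\|w\|^2.
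\end{aligned} \tag{2.2}
$$
Hence, for $p\in\Theta$,
$$
g_{n,i}(x_0,x_n;p)\le-\big(\|x_n-p\|^2-\|w_n-p\|^2\big)-\alpha_{n,i}\|w_n\|^2\le0. \tag{2.3}
$$
So $\Theta\subset C_n$, and (1.2) is well defined. We call step $n$ *regular* if one of the following holds:

- (R1) $w_n\neq0$ and $\inf_i\alpha_{n,i}>0$;
- (R2) $W_n$ is averaged and $w_n\ne x_n$.

By (2.3), a regular step satisfies the Slater condition $\sup_ig_{n,i}(x_0,x_n;p)<0$. We exploit it by Robinson's device [12] of taking convex combinations with $p$.

Write $r_+=\max\{r,0\}$. For $a,v_1,\dots,v_n\in C$, define
$$
\Psi_{n,k}(a,v_1,\dots,v_n)=\operatorname*{argmin}_{z\in C}\Big\{\|z-a\|^2+k\sum_{m\le n}\sum_{i\le k}\big(g_{m,i}(a,v_m;z)_+\big)^2\Big\}.
$$
The objective is strongly convex, and its gradient has the Lipschitz constant $2+2k\sum\|\nabla_zg_{m,i}\|^2$. A projected gradient step is therefore a contraction with an explicit, locally uniform constant. By the contraction principle, $\Psi_{n,k}$ is continuous, and for computable data it is computable uniformly in $n$ and $k$.

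**Lemma 2.3.** *Let $a_k\to x_0$ and $v_{m,k}\to x_m$ in $C$, for $m\le n$. Assume that these sequences are constant, or that steps $1,\dots,n$ are regular. Let $z_k$ be given by either of the following rules:*

1. *$z_k=\Psi_{n,k}(a_k,v_{1,k},\dots,v_{n,k})$;*
2. *$z_k$ is the projection of $a_k$ onto $\{z\in C:g_{m,i}(a_k,v_{m,k};z)\le0,\ m\le n,\ i\le N_k\}$, where $N_k\le\infty$ and $N_k\to\infty$.*

*Then $z_k\to x_{n+1}$.*

*Proof.* Fix $p\in\Theta$ and put $z^\tau=(1-\tau)x_{n+1}+\tau p$. Take $\tau=0$ in the constant case, and any $\tau\in(0,1)$ in the regular case. By the Slater condition and the uniform Lipschitz bound, for all large $k$ we have $g_{m,i}(a_k,v_{m,k};z^\tau)\le0$ for all $m\le n$ and all $i$.

Comparing $z_k$ with $z^\tau$, and letting $\tau\to0$, we obtain
$$
\limsup_k\|z_k-x_0\|\le\|x_{n+1}-x_0\|,\qquad g_{m,i}(x_0,x_m;z_k)_+\to0\quad\text{for each }m\le n,\ i\geq 1.
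$$
Every weak cluster point of $\{z_k\}$ thus lies in $C_{n+1}$ and equals $x_{n+1}$. The first inequality then gives strong convergence. □

## 3. Main Result

Put $t_n=1-2^{1-n}$ and $h_n=t_{n+1}-t_n=2^{-n}$. We use two sequences of arcs $\Gamma_n:[0,1]\to H$. In $\mathbb R^2$, let
$$
\Gamma_n(\theta)=\big(t_n,\ t_n^2+h_n^2\theta/4\big),\qquad p=(1,1). \tag{3.1}
$$
In $\mathbb R^4=\mathbb R\times\mathbb R^3$, let $d=(8,1,1)$, $\delta_n=h_n^2/32$, and
$$
\Gamma_n(\theta)=\big(t_n,\ t_n^2d+\delta_n\pi_n(\theta)\big),\qquad p=(1,d). \tag{3.2}
$$
Here $\pi_n(\theta)=((1+\theta)^2,1+\theta,0)$ for odd $n$, and $\pi_n(\theta)=((1+\theta)^2,0,1+\theta)$ for even $n$. In both cases, $\theta$ is a rational affine function of one coordinate of $\Gamma_n(\theta)$.

**Theorem 3.1.** *Suppose that $\liminf_i\alpha_{n,i}=0$ for every $n$. Let $\phi_k:[0,1]\to[0,1]$ be rational piecewise affine functions, and let $f=\sup_k\phi_k$. There is a family $\{T_i\}$ of each of the following kinds:*

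- *(a) rational piecewise affine firmly nonexpansive mappings of $H=\mathbb R^2$;*
- *(b) projections onto rational half-spaces of $H=\mathbb R^4$,*

*such that, for every $\theta\in[0,1]$, algorithm (1.2) with $C=H$, $W_n=I$, and $x_0=\Gamma_1(\theta)$ gives*
$$
x_{n+1}=\Gamma_{n+1}(f^n(\theta))\quad(n\ge0),\qquad x_n\to p=P_\Theta x_0.
$$
*If $\{\alpha_{n,i}\}$ and $\{\phi_k\}$ are computable, then so is $\{T_i\}$.*

Every lower semicontinuous $f:[0,1]\to[0,1]$ has this form, being the supremum of its nonnegative rational piecewise affine minorants.

*Proof.* Put $\theta_n=f^{n-1}(\theta)$ and $\zeta_n=\Gamma_n(\theta_n)$. For a nonexpansive mapping $S$, define the *cut*
$$
K(S,x)=\{z:\|Sx-z\|\le\|x-z\|\}=\big\{z:\langle Sx-x,z-x\rangle\ge\tfrac12\|Sx-x\|^2\big\}.
$$
It contains $F(S)$. The proof has four steps.

*Step 1. We reduce the theorem to two geometric properties.* It suffices to construct a countable family $\mathcal S$ of the required kind, independent of $\theta$ and effectively listed when $\{\phi_k\}$ is computable, such that

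- (P1) $\zeta_j\in K(S,\zeta_m)$ whenever $S\in\mathcal S$ and $j>m$;
- (P2) if $z\in K(S,\zeta_n)$ for all $S\in\mathcal S$, then $\langle\zeta_{n+1}-\zeta_1,z-\zeta_{n+1}\rangle\ge0$.

To see this, list the triples $(n,S,l)\in\mathbb N\times\mathcal S\times\mathbb N$. For each in turn, find an index $i$, larger than those already chosen, with $\alpha_{n,i}<1/l$, and put $T_i=S$. Assign a fixed member of $\mathcal S$ to the unused indices. This procedure is effective when the data are computable.

Since $W_n=I$, formula (2.2) shows that $g_{n,i}(x_0,x_n;\cdot)\le0$ on $K(T_i,x_n)$. Conversely, letting $\alpha_{n,i}\to0$ along indices with $T_i=S$ gives $C_{n+1}\subset K(S,x_n)$. Hence (1.2) coincides with (1.1) for this family.

If $x_m=\zeta_m$ for $m\le n$, then $\zeta_{n+1}\in C_{n+1}$ by (P1), and $x_{n+1}=\zeta_{n+1}$ by (P2). So $x_n=\zeta_n\to p$. Property (P1) also gives $\|S\zeta_m-\zeta_m\|\le2\|\zeta_{m+1}-\zeta_m\|\to0$, so $p\in\Theta$. Since $\|x_n-x_0\|\le\operatorname{dist}(x_0,\Theta)$, we have $p=P_\Theta x_0$.

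In both constructions, $\mathcal S$ contains the projection $S_0$ onto $\{t\ge1\}$, where $t$ is the first coordinate. We have $K(S_0,\zeta_n)=\{t\ge t_{n+1}\}$, so $S_0$ satisfies (P1).

*Step 2. We construct the planar mappings.* Fix $n,k\ge1$ and $\eta\in\{2^{-l}:l\ge2\}$, and write $h=h_n$. The function
$$
\ell(t,s)=t^2-s-(t-t_n+h/4)(t-t_{n+2})
$$
is affine. Its gradient is $\nu=(\kappa,-1)$, where $\kappa=2t_n+5h/4\in(0,2)$. It is nonpositive on $\Gamma_m$ for $m\notin\{n,n+1\}$, and
$$
\ell(\Gamma_n(\vartheta))=\frac{h^2}{8}(3-2\vartheta),\qquad \ell(\Gamma_{n+1}(\vartheta))=\frac{h^2}{16}(10-\vartheta). \tag{3.3}
$$
Put
$$
\psi^*(\vartheta)=\frac{h^3}{128}(3-2\vartheta)\big(4+4\vartheta-\phi_k(\vartheta)\big)\in(0,\tfrac12).
$$
By interpolation on a fine grid, choose a rational piecewise affine $\psi:\mathbb R\to[0,1]$ such that
$$
\psi^*(\vartheta)+\eta\le\psi\big(\ell(\Gamma_n(\vartheta))\big)\le\psi^*(\vartheta)+2\eta,\qquad \vartheta\in[0,1]. \tag{3.4}
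$$
Let $\Lambda$ be a Lipschitz constant of $\psi$. Take an integer $M\ge\max\{5,\Lambda^2,1/(\eta h)\}$, and put $\varepsilon=1/(4M)$. For $z=(t,s)$ and $e_1=(1,0)$, define
$$
\beta(z)=P_{[0,1]}\big(\psi(\ell_+(z))-M(t-t_n)\big),\qquad V(z)=-\ell_+(z)\nu+\beta(z)e_1,\qquad S=I+\varepsilon V.
$$

We claim that $S$ is firmly nonexpansive. Let $\Delta$ denote the difference of the values at two points. We have $\Delta\ell_+\,\Delta\ell\ge(\Delta\ell_+)^2$. Since $P_{[0,1]}$ is firmly nonexpansive,
$$
-M\,\Delta\beta\,\Delta t\ge(\Delta\beta)^2-\Lambda|\Delta\beta||\Delta\ell_+|\ge\tfrac12(\Delta\beta)^2-\tfrac12\Lambda^2(\Delta\ell_+)^2.
$$
Also $\|\Delta V\|^2\le10(\Delta\ell_+)^2+2(\Delta\beta)^2$. Therefore
$$
-\langle\Delta V,\Delta z\rangle=\Delta\ell_+\,\Delta\ell-\Delta\beta\,\Delta t\ge\tfrac12(\Delta\ell_+)^2+\tfrac1{2M}(\Delta\beta)^2\ge\varepsilon\|\Delta V\|^2.
$$
So $I-S$ is firmly nonexpansive, and hence so is $S$. Let $\mathcal S$ consist of $S_0$ and one such mapping for each triple $(n,k,\eta)$.

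*Step 3. We verify (P1) and (P2) in the plane.* Let $S$ belong to $(n,k,\eta)$. Note that
$$
K(S,x)=\big\{z:\langle V(x),z-x\rangle\ge\tfrac\varepsilon2\|V(x)\|^2\big\}.
$$
If $j\ge n+2$, then $\ell_+(\zeta_j)=\beta(\zeta_j)=0$. So $\zeta_j$ is fixed by $S$ and lies in every cut of $S$. If $m<n$, then $V(\zeta_m)=\beta(\zeta_m)e_1$, so $K(S,\zeta_m)$ contains $\{t\ge t_m+\varepsilon/2\}$. This set contains $\zeta_j$ for all $j>m$.

For (P1), only the case $m=n$, $j=n+1$ remains. Put $V^*=-\ell(\zeta_n)\nu+\psi^*(\theta_n)e_1$. By (3.3),
$$
\langle V^*,\Gamma_{n+1}(\vartheta)-\zeta_n\rangle=\frac{h^4}{128}(3-2\theta_n)\big(\vartheta-\phi_k(\theta_n)\big). \tag{3.5}
$$
By (3.4), $V(\zeta_n)-V^*$ is a multiple of $e_1$ with coefficient in $[\eta,2\eta]$. Since $\theta_{n+1}\ge\phi_k(\theta_n)$ and $\|V(\zeta_n)\|\le2$, we get
$$
\langle V(\zeta_n),\zeta_{n+1}-\zeta_n\rangle\ge\eta h\ge2\varepsilon\ge\tfrac\varepsilon2\|V(\zeta_n)\|^2.
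$$
This proves (P1).

Now let $z=(t,s)$ lie in all the cuts at $\zeta_n$. Then $t\ge t_{n+1}$. Letting $\eta\to0$ with $k$ fixed gives $\langle V^*,z-\zeta_n\rangle\ge0$. The second coordinate of $V^*$ is positive. So, by (3.5), $z$ lies on or above the line through $\zeta_n$ and $\Gamma_{n+1}(\phi_k(\theta_n))$. This line has positive slope, because $t_{n+1}^2-t_n^2\ge h^2$. Hence
$$
s\ge t_{n+1}^2+h_{n+1}^2\phi_k(\theta_n)/4.
$$
Taking the supremum over $k$, we find that $z\ge\zeta_{n+1}$ coordinatewise. Also $\zeta_{n+1}\ge\zeta_1$ coordinatewise, and (P2) follows. This proves (a).

*Step 4. We construct the half-spaces.* We describe the half-spaces attached to an odd $n$. For even $n$, interchange the last two coordinates. Consider the following rational triples $(\lambda,r,r')$:

- (A) $\lambda=(0,1,0)$, $r\in[1,3]$, and $r'=0$.
- (B) $\lambda=(1,-2\gamma,\pm1)$, $r=\rho^2-\gamma^2$, and $r'=q^2\pm q$, with matching signs. Here $\gamma,q\in[1,2]$ and $\rho\in(0,1]$ are rational, and for some $k$ we require $1+\phi_k(\vartheta)\ge q$ for all $\vartheta\in[0,1]$ with $|1+\vartheta-\gamma|\le\rho$.

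These triples can be listed effectively from $\{\phi_k\}$. In all cases $\langle\lambda,d\rangle\ge1$, and the numbers $|r|$, $|r'|$, and $|\langle\lambda,\pi_m(\vartheta)\rangle|$ are at most $6$.

Let $L$ be the affine function with $L(t_n)=\delta_nr$ and $L(t_{n+1})=\delta_{n+1}r'$. Define
$$
\ell(t,u)=\langle\lambda,t^2d-u\rangle-\langle\lambda,d\rangle(t-t_n)(t-t_{n+1})+L(t).
$$
This function is affine, and $\partial_t\ell\ge t_n+t_{n+1}-12h_n/32>0$. Let $\mathcal S$ consist of $S_0$ and the projections $S$ onto all these half-spaces $\{\ell\le0\}$. The cut $K(S,x)$ is $H$ if $\ell(x)\le0$, and it is $\{z:\ell(z)\le\ell(x)/2\}$ otherwise.

Let $m\notin\{n,n+1\}$. Both $|t_m-t_n|$ and $|t_m-t_{n+1}|$ are at least $\max\{h_m,h_n/2\}$. With $Q=(t_m-t_n)(t_m-t_{n+1})>0$, we thus have $\delta_m\le Q/32$ and
$$
|L(t_m)|\le\tfrac6{32}h_n\big(|t_m-t_n|+|t_m-t_{n+1}|\big)\le\tfrac{24}{32}Q.
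$$
Hence $\ell(\zeta_m)\le\frac6{32}Q-Q+\frac{24}{32}Q<0$.

To prove (P1), it now suffices to show that $\ell(\zeta_n)>0$ implies $\ell(\zeta_{n+1})\le0$. Write $b=1+\theta_n$ and $b'=1+\theta_{n+1}$. In case (A),
$$
\ell(\zeta_n)=\delta_n(r-b),\qquad\ell(\zeta_{n+1})=0.
$$
In case (B),
$$
\ell(\zeta_n)=\delta_n\big(\rho^2-(b-\gamma)^2\big),\qquad\ell(\zeta_{n+1})=\delta_{n+1}\big((q^2\pm q)-(b'^2\pm b')\big).
$$
If the first number is positive, then $b'\ge q$. The second is then nonpositive, because $y^2\pm y$ increases on $[1,2]$. This proves (P1).

Let $z$ lie in all the cuts at $\zeta_n$, and write $z-\zeta_{n+1}=(\tau,v)$ with $v\in\mathbb R^3$. Then $\tau\ge0$. Since $\partial_t\ell>0$, whenever $\ell(\zeta_n)>0$ we have
$$
\langle\lambda,v\rangle\ge\ell(\zeta_{n+1})-\ell(\zeta_n)/2.
$$
In case (A), letting $r\downarrow b$ gives $v_2\ge0$. In case (B), the $\phi_k$ are continuous and $b'=1+\sup_k\phi_k(\theta_n)$. So there are admissible parameters with $|b-\gamma|<\rho$, $\rho\to0$, and $q\to b'$. They give $v_1-2bv_2\pm v_3\ge0$, and hence $v_1\ge|v_3|$.

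Finally, write $\zeta_{n+1}-\zeta_1=(t_{n+1},y)$. Each coordinate of $y$ is within $1/32$ of the corresponding coordinate of $t_{n+1}^2d$, and $t_{n+1}^2\ge1/4$. So $y_1\ge\max\{y_2,y_3\}$ and $y_2,y_3\ge0$. Consequently $t_{n+1}\tau+\langle y,v\rangle\ge0$, which is (P2). This proves (b). □

**Corollary 3.2.** *Suppose that $\liminf_i\alpha_{n,i}=0$ for every $n$. In each of the cases (a) and (b), there is a family $\{T_i\}$, computable if the weights are, with the following properties for $C=H$ and $W_n=I$.*

1. *For every $n\geq1$, the mapping $x_0\mapsto x_{n+1}$ is not of Baire class $n-1$.*
2. *For $x_0=\Gamma_1(0)$, the iterate $x_{n+1}$ has degree $\emptyset^{(n)}$ and the sequence $\{x_n\}$ has degree $\emptyset^{(\omega)}$. The limit is the rational point $p$.*

*Proof.* Apply Theorem 3.1 to the function $f$ of Lemma 2.2. Restricting $x_0\mapsto x_{n+1}$ to $\Gamma_1$ and reading one coordinate recovers $f^n$, which proves (1). For (2), note that $x_{n+1}=\Gamma_{n+1}(c(\emptyset^{(n)}))$. □

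Step 1 reduces these examples to (1.1), which commutes with translations. After translating by $e_1$, we may therefore assume that $w_n\ne0$ for all $n$ and all starting points on the translated arc.

The next theorem shows that Corollary 3.2 is optimal, and that regularity makes the hierarchy collapse.

**Theorem 3.3.** *Let $T_i,W_n:C\to C$ be nonexpansive with $\Theta\ne\emptyset$, and let $\{x_n\}$ be generated by (1.2).*

1. *The mapping $x_0\mapsto x_{n+1}$ is of Baire class $n$. For computable data, $x_{n+1}$ is computable from $\emptyset^{(n)}$, and $\{x_n\}$ is computable from $\emptyset^{(\omega)}$.*
2. *If every step of the run from $x_0$ is regular, then each iterate is continuous at $x_0$ as a function of the starting point. For computable data, the whole sequence is then computable from $\emptyset'$.*
3. *Suppose that the data are computable, that $w_n\ne0$ and $\alpha_{n,i}>0$ for all $n,i$, and that $\alpha_{n,i}\to1$ as $i\to\infty$ at a rate computable from $n$. Then $\{x_n\}$ is computable.*

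*Proof.* (1) By the constant case of Lemma 2.3,
$$
x_{n+1}=\lim_k\Psi_{n,k}(x_0,x_1,\dots,x_n).
$$
The mappings $\Psi_{n,k}$ are continuous, and they are uniformly computable for computable data. The assertions follow by induction and Lemma 2.1.

(2) Let $a_k\to x_0$, and let $v_{m,k}$ be the $m$th iterate of the run from $a_k$. Lemma 2.3 with $N_k=\infty$ gives $v_{m,k}\to x_m$, by induction on $m$. This proves continuity.

For the second assertion, put instead $v_{1,k}=x_0$ and
$$
v_{n+1,k}=\Psi_{n,k}(x_0,v_{1,k},\dots,v_{n,k}).
$$
This double sequence is computable. By Lemma 2.3 and induction, $v_{n,k}\to x_n$ for every $n$. One application of Lemma 2.1 finishes the argument.

(3) Fix $p\in\Theta$ and an integer $R\ge\|x_0-p\|$. The points $x_m$, $w_m$, and $T_iw_m$ all lie within $R$ of $p$, and so within $2R$ of $x_0$. Suppose that we have programs for $x_1,\dots,x_n$. By (2.2),
$$
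g_{m,i}(x_0,x_m;z)\longrightarrow\|w_m-z\|^2-\|x_m-z\|^2-\|w_m\|^2\qquad(i\to\infty)
$$
at a computable rate on bounded sets. So the convex continuous function $G(z)=\sup_{m\le n,\,i\geq1}g_{m,i}(x_0,x_m;z)$ is computable. The number
$$
\sigma=\min_{m\le n}\Big(\|w_m\|^2\inf_i\alpha_{m,i}\Big)
$$
is computable and positive, and $G(p)\le-\sigma$ by (2.3).

Put $z_k=\Psi_{n,k}(x_0,x_1,\dots,x_n)$ and $\epsilon_k=G(z_k)_+$. Then $\|z_k-x_0\|\le\|x_{n+1}-x_0\|\le R$, and $\epsilon_k\to0$ by Lemma 2.3. With $\tau=\epsilon_k/(\epsilon_k+\sigma)$, the point $\tilde z=(1-\tau)z_k+\tau p$ belongs to $C_{n+1}$. By (2.1) and convexity, $\|\tilde z-x_{n+1}\|^2\le\tau R^2$. Thus
$$
\|z_k-x_{n+1}\|\le2R\tau+R\sqrt\tau\le3R\sqrt{\epsilon_k/\sigma}.
$$
This computable bound tends to zero, so we obtain a program for $x_{n+1}$, uniformly in $n$. □

**Corollary 3.4.** *Among computable data with $w_n\ne0$ for all $n$, the largest degree of $\{x_n\}$ is $\emptyset^{(\omega)}$ for $\alpha_{n,i}=1/(n+i)$, and $\emptyset'$ for $\alpha_{n,i}=1/(n+1)$. For $\alpha_{n,i}=i/(n+i)$, the sequence is always computable.*

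*Proof.* By Corollary 3.2 and Theorem 3.3, we need only attain $\emptyset'$ in the second case. We use a Specker sequence, as in [7, 8]. Take $C=\mathbb R$, $W_n=I$, and $x_0=1$. Put
$$
d_i=2+2c(J_i(\emptyset)),\qquad T_ix=x+d_i(5-x)/4.
$$
Then $\Theta=\{5\}$, and all iterates lie in $[1,5]$. The $i$th constraint at the first step is $z\ge1+d_i/4-1/(2d_i)$. Hence $x_2=1+d_*/4-1/(2d_*)$, where $d_*=2+2c(\emptyset')$. This number has degree $\emptyset'$. □

## 4. Some Applications

### 4.1. Finite Sections

An obvious way to implement (1.2) is to keep only the indices $i\le N$. Let $x_n^{[N]}$ denote the resulting iterates.

**Corollary 4.1.** *If every step of (1.2) is regular, then $x_n^{[N]}\to x_n$ as $N\to\infty$, for each $n$. On the other hand, take $\alpha_{n,i}=1/(n+i)$, the half-spaces of Corollary 3.2, and $x_0=\Gamma_1(0)$. Then $x_n^{[N]}\not\to x_n$ for every $n\ge3$.*

*Proof.* The first assertion follows by induction from Lemma 2.3 with $N_k=k$.

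In the example, all data are rational. The projection of a rational point onto a nonempty rational polyhedron can be found exactly, by a finite search over active sets. So $\{x_n^{[N]}\}_N$ is computable, and any limit of it is computable from $\emptyset'$. But $x_n$ has degree $\emptyset^{(n-1)}$. □

### 4.2. Shrinking Projection and CQ Methods

Consider the CQ counterpart of (1.1), namely
$$
\begin{gathered}
D_n=\bigcap_iK(T_i,x_n),\qquad Q_n=\{z:\langle x_n-x_0,z-x_n\rangle\ge0\},\\
x_{n+1}=P_{D_n\cap Q_n}x_0.
\end{gathered} \tag{4.1}
$$

**Corollary 4.2.** *The conclusions of Corollary 3.2 hold for both (1.1) and (4.1).*

*Proof.* Algorithm (1.1) is the case $\alpha_{n,i}=0$ of (1.2). For (4.1), suppose that $x_n=\zeta_n$. Then $\zeta_{n+1}\in D_n$ by (P1). Also $\zeta_{n+1}\in Q_n$, because in the run of (1.1) we have $\zeta_n=P_{C_n}x_0$ and $\zeta_{n+1}\in C_n$. Property (P2) uses only the cuts at $\zeta_n$, so $x_{n+1}=\zeta_{n+1}$. □

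The plane is the least dimension in which this can happen for (1.1). On the line, if $x_0\le\min\Theta$, then $x_n\le\min\Theta$ and $T_ix_n\ge x_n$. So $x_{n+1}=\sup_i(x_n+T_ix_n)/2$, which is nonexpansive in $x_n$. The case $x_0\ge\max\Theta$ is symmetric, and the run is constant for $x_0\in\Theta$. All iterates are therefore continuous in $x_0$.

### 4.3. Open Sets of Starting Points

The high degrees are not caused by a special choice of starting point.

**Corollary 4.3.** *Let the weights be computable, with $\liminf_i\alpha_{n,i}=0$ for every $n$. There is a computable family of nonexpansive mappings of $\mathbb R^2$ such that, for $W_n=I$ and every $x_0\in(-\infty,-1)\times(-1/2,0)$, the iterate $x_{n+2}$ of (1.2) has degree $\emptyset^{(n)}$ for all $n\ge0$.*

*Proof.* Add the mappings $(t,s)\mapsto(|t|,s)$ and $(t,s)\mapsto(t,|s|)$ to the planar family $\mathcal S$ used for Corollary 3.2, and arrange the family as in Step 1. Their cuts at $x_0$ are $\{t\ge0\}$ and $\{s\ge0\}$.

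Each function $\ell$ of Step 2 has $\kappa\ge5/8$ and $\ell(0,0)\le3/32$. Hence $\ell(x_0)\le-5/8+3/32+1/2<0$. It follows that all the other cuts at $x_0$ contain $\{t\ge0\}$. So $C_2$ is the nonnegative quadrant, and $x_2=\Gamma_1(0)$.

The two new mappings fix every $\zeta_n$, and $x_0\le\zeta_n$ coordinatewise. The argument of Step 3 now gives $x_{n+2}=\Gamma_{n+1}(c(\emptyset^{(n)}))$. □
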